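# A short proof of the conjugate and subdifferential formulas for convex integrands

Claude

*Autonomous unpublished manuscript*

### Introduction.

This paper gives a short proof of the main results of N. Komuro [4] on the integral

$$F(x)=\int_\Omega f(x,t)\,d\mu(t)\qquad (x\in\mathbf R^d)$$

of a convex integrand over a probability space. Under the condition (A), that almost every $f(\cdot,t)$ has an effective domain with the same nonempty closure as that of $F$, he proved

$$\partial F(x)=\int_\Omega\partial f(x,t)\,d\mu(t)\qquad([4],\ \text{Theorem 2.1}),$$

$$F^*(\xi)=\min\Big\{\int_\Omega f^*(\zeta(t),t)\,d\mu(t)\ \Big|\ \int_\Omega\zeta\,d\mu=\xi\Big\}\qquad([4],\ \text{Theorem 2.11}).$$

The first formula holds at every point of the effective domain, including its boundary, and the second for every $\xi$. The domain may have empty interior, and lower semicontinuity is not assumed. The proofs in [4] are two inductions on $d$, based on directional derivatives and recession functions.

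Formulas of this type go back to Strassen [10] and to Ioffe and Tikhomirov [3]. The shortest route to both formulas previously known to us is the duality method of Rockafellar [7] and Rockafellar and Wets [8]; see Pennanen and Perkkiö ([5], Corollaries 8 and 11) for domains without interior. It has four ingredients: continuity of the integral functional on $L^\infty$, the Hahn–Banach theorem in that space, the Yosida–Hewitt decomposition of its dual, and an interchange rule resting on measurable selections. The method also covers conditional expectations and, as in [1], infinite dimensional spaces, which we do not treat. For the first formula, a proof through Strassen's theorem is given in [9], Chapter 7, when the domain has interior points.

In Chapter 1, we prove that under (A) every affine minorant of $F$ is an integral of affine minorants of the functions $f(\cdot,t)$. We cut $\Omega$ repeatedly, and at each cut we divide the minorant between the two pieces by a separating hyperplane. The remaining gap is a nonnegative martingale, so it converges, and one subtraction corrects the integral of the limit. Apart from basic facts on relative interiors, only separation in finite dimensions and martingale convergence are used. There is no induction on $d$, no special argument for boundary points, and none of the four ingredients above. In Chapter 2, both formulas are read off from this result, together with the formula for $\varepsilon$-subdifferentials ([4], Theorem 2.13). The independent results of [4] on sequences of convex functions are not considered.

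Two of the ideas are borrowed. Taking limits along finite partitions is the classical martingale proof of the Radon–Nikodym theorem (see [2], Chapter 4). The final subtraction corresponds to the way in which Rockafellar and Wets remove a singular functional (see the proof of [5], Theorem 4). Our contribution is to split the minorant itself along the partitions, so that no such functional has to be constructed.

## Chapter 1. Affine minorants of the integral.

DEFINITIONS. Let $(\Omega,\mu)$ be a probability space. By a *convex integrand* we mean a function $f:\mathbf R^d\times\Omega\to\mathbf R\cup\{+\infty\}$ which is proper and convex in $x$ for each $t$, and measurable in $t$ for each $x$. As usual, $F(x)=+\infty$ if the positive part of $f(x,\cdot)$ is not summable. We write $D(g)$ for the set where a function $g$ is finite. The hypothesis of [4] is

$$(A)\qquad \overline{D(f(\cdot,t))}=\overline{D(F)}\neq\emptyset\quad\text{for almost every }t\in\Omega .$$

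After deleting a null set from $\Omega$, we may suppose that this holds for every $t$.

Let $C$ be the relative interior of the convex set $\overline{D(F)}$, and fix a countable dense subset $Q$ of $C$. Then $C$ is also the relative interior of each $D(f(\cdot,t))$. We record two consequences of the basic properties of relative interiors ([6], Theorems 6.1–6.3, 7.2 and 10.1).

(a) *$F$ never takes the value $-\infty$, and $f(x,\cdot)$ is summable for each $x\in C$.* Indeed, the convex set $\{F<+\infty\}$ lies between $D(F)$ and $\overline{D(F)}$, so its relative interior is $C$. If the convex function $F$ took the value $-\infty$, it would equal $-\infty$ throughout $C$. This is impossible, because $C$ is relatively open in $\overline{D(F)}$ and therefore meets $D(F)$.

(b) *If an affine function $a$ satisfies $a\le f(\cdot,t)$ on $Q$, then $a\le f(\cdot,t)$ on $\mathbf R^d$.* Indeed, $g=f(\cdot,t)-a$ is continuous on $C$, so $g\ge0$ there. For $y\in D(g)$, $z\in C$ and $0<s<1$, the point $(1-s)y+sz$ lies in $C$. Hence $0\le(1-s)g(y)+sg(z)$, and we let $s\to0$.

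### § 1.1

**THEOREM 1.1.** *Let $f$ be a convex integrand satisfying (A), and let $\ell$ be an affine function with $\ell\le F$ on $\mathbf R^d$. Then there are summable functions $\zeta:\Omega\to\mathbf R^d$ and $\beta:\Omega\to\mathbf R$ such that $a(x,t)=\langle\zeta(t),x\rangle-\beta(t)$ satisfies*

$$a(\cdot,t)\le f(\cdot,t)\ \text{ on }\mathbf R^d\ \text{ for almost every }t,\qquad \int_\Omega a(\cdot,t)\,d\mu(t)=\ell\ \text{ on }\mathbf R^d .$$

We use the two standard convergence theorems for an increasing sequence of $\sigma$-algebras $\mathcal F_n$ ([2], Theorems 4.2.12 and 4.6.8).

(M1) A nonnegative martingale converges almost everywhere, and the integral of the limit is at most the common integral of its terms.

(M2) If $g$ is summable and measurable with respect to $\sigma(\bigcup_n\mathcal F_n)$, then $E[g\,|\,\mathcal F_n]\to g$ almost everywhere.

We also need the classical sandwich lemma, whose proof we include.

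LEMMA 1.2. *Let $g,h:C\to\mathbf R$ be convex, and let $\ell$ be an affine function with $\ell\le g+h$ on $C$. Then $\ell=\ell'+\ell''$, where $\ell'$ and $\ell''$ are affine and satisfy $\ell'\le g$ and $\ell''\le h$ on $C$.*

PROOF. We work in the affine hull of $C$, where $C$ is open. The convex sets

$$\{(x,r)\in C\times\mathbf R\mid r>g(x)\},\qquad \{(x,r)\in C\times\mathbf R\mid r<\ell(x)-h(x)\}$$

are disjoint, so a hyperplane separates them. It is not vertical, since both sets project onto $C$. Hence it is the graph of an affine function $\ell'$ with $\ell-h\le\ell'\le g$ on $C$. Extend $\ell'$ affinely to $\mathbf R^d$, and put $\ell''=\ell-\ell'$.

PROOF of THEOREM 1.1. *Splitting.* Enumerate the sets $\{t\mid f(x,t)<r\}$, with $x\in Q$ and $r$ rational, as $B_1,B_2,\dots$. Let $\mathcal F_n$ be the finite algebra generated by $B_1,\dots,B_n$, with $\mathcal F_0=\{\emptyset,\Omega\}$, and call its atoms of positive measure *cells*. For each cell $A$, the function

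$$F_A(x)=\int_A f(x,t)\,d\mu(t)$$

is finite and convex on $C$ by (a). We assign to $A$ an affine function $\ell_A$ with $\ell_A\le F_A$ on $C$, starting from $\ell_\Omega=\ell$. A cell $A$ of $\mathcal F_n$ is cut by $B_{n+1}$ into two pieces $A'$ and $A''$. If both are cells, we apply Lemma 1.2 to $F_A=F_{A'}+F_{A''}$ and obtain $\ell_A=\ell_{A'}+\ell_{A''}$. If one piece is null, the other keeps $\ell_A$.

*Passage to the limit.* Put $a_n(x,t)=\ell_A(x)/\mu(A)$ when $t$ lies in a cell $A$ of $\mathcal F_n$, and $a_n(x,t)=0$ otherwise. By construction, $a_n(x,\cdot)$ is a martingale with integral $\ell(x)$. For $x\in Q$, the martingale

$$E[f(x,\cdot)\,|\,\mathcal F_n]-a_n(x,\cdot)$$

has integral $F(x)-\ell(x)$, and its value on a cell $A$ is $(F_A(x)-\ell_A(x))/\mu(A)\ge0$. By (M1) and (M2), $a_n(x,\cdot)$ therefore converges almost everywhere to a summable function $b(x,\cdot)$, and

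$$b(x,t)\le f(x,t),\qquad \int_\Omega b(x,s)\,d\mu(s)\ge\ell(x)\qquad(x\in Q).\tag{1, 1}$$

Since $Q$ is countable, one exceptional null set of points $t$ serves for all $x\in Q$.

Choose $x_0,\dots,x_k\in Q$ forming an affine basis of the affine hull of $C$, and extend its barycentric coordinates to affine functions $\lambda_0,\dots,\lambda_k$ on $\mathbf R^d$. Each $a_n(\cdot,t)$ is affine, so in the limit

$$b(x,t)=\sum_{i=0}^k\lambda_i(x)\,b(x_i,t)\qquad(x\in Q).$$

We use this formula to define $b(x,t)$ for all $x\in\mathbf R^d$. Then $b$ is affine in $x$, with summable coefficients.

*Correction.* Define

$$a(x,t)=b(x,t)-\Big(\int_\Omega b(x,s)\,d\mu(s)-\ell(x)\Big).\tag{1, 2}$$

This function is affine in $x$, with summable coefficients, and its integral is $\ell$. By (1, 1), we have $a(\cdot,t)\le b(\cdot,t)\le f(\cdot,t)$ on $Q$ for almost every $t$. By (b), $a(\cdot,t)\le f(\cdot,t)$ on all of $\mathbf R^d$, and the proof is complete.

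## Chapter 2. Conjugate functions and subdifferentials.

### § 2.1

The conjugate of $g$ is $g^*(\xi)=\sup_{x\in D(g)}(\langle\xi,x\rangle-g(x))$, and $f^*(\cdot,t)$ denotes the conjugate of $f(\cdot,t)$. Let $S(\xi)$ be the set of summable functions $\zeta:\Omega\to\mathbf R^d$ with integral $\xi$.

**THEOREM 2.1** ([4], Theorem 2.11). *Let $f$ be a convex integrand satisfying (A). For every $\xi\in\mathbf R^d$,*

$$F^*(\xi)=\min_{\zeta\in S(\xi)}\int_\Omega f^*(\zeta(t),t)\,d\mu(t).$$

PROOF. Let $\zeta\in S(\xi)$. By (b),

$$f^*(\zeta(t),t)=\sup_{x\in Q}\,(\langle\zeta(t),x\rangle-f(x,t)),$$

so this function of $t$ is measurable. For each $x\in D(F)$, it dominates the summable function $\langle\zeta(t),x\rangle-f(x,t)$. Hence its integral is well defined and is at least $F^*(\xi)$.

If $F^*(\xi)=+\infty$, every $\zeta\in S(\xi)$ gives equality, for instance the constant $\xi$. Otherwise we apply Theorem 1.1 to $\ell(x)=\langle\xi,x\rangle-F^*(\xi)$. It yields $\zeta\in S(\xi)$ and $\beta$ with $f^*(\zeta(t),t)\le\beta(t)$ almost everywhere and $\int_\Omega\beta\,d\mu=F^*(\xi)$. This $\zeta$ gives equality.

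### § 2.2

For $\varepsilon\ge0$ and $y\in D(g)$, let $\partial_\varepsilon g(y)$ be the set of $\xi$ such that

$$g(x)\ge g(y)-\varepsilon+\langle\xi,x-y\rangle\qquad\text{for all }x\in\mathbf R^d,$$

and put $\partial g=\partial_0g$. The integral of a multifunction is the set of integrals of its summable, almost everywhere selectors. Let $S^+(\varepsilon)$ be the set of nonnegative summable functions on $\Omega$ with integral $\varepsilon$.

**THEOREM 2.2** ([4], Theorems 2.1 and 2.13). *Let $f$ be a convex integrand satisfying (A). For every $y\in D(F)$ and $\varepsilon\ge0$,*

$$\partial_\varepsilon F(y)=\bigcup_{e\in S^+(\varepsilon)}\int_\Omega\partial_{e(t)}f(y,t)\,d\mu(t).$$

*In particular,*

$$\partial F(y)=\int_\Omega\partial f(y,t)\,d\mu(t).$$

PROOF. The inclusion $\supset$ follows by integrating the defining inequality. Conversely, let $\xi\in\partial_\varepsilon F(y)$, and apply Theorem 1.1 to $\ell(x)=F(y)-\varepsilon+\langle\xi,x-y\rangle$. Then $\zeta\in S(\xi)$, and $e(t)=f(y,t)-a(y,t)$ belongs to $S^+(\varepsilon)$ after a change on a null set. For almost every $t$ and all $x$,

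$$f(x,t)\ge a(x,t)=f(y,t)-e(t)+\langle\zeta(t),x-y\rangle ,$$

that is, $\zeta(t)\in\partial_{e(t)}f(y,t)$. Finally, every member of $S^+(0)$ vanishes almost everywhere, which gives the second formula.

### § 2.3

We close with two examples, in which $d=1$ and $\Omega=(0,1]$ carries Lebesgue measure.

EXAMPLE 1. The correction (1, 2) cannot be omitted. Let $f(x,t)=t$ for $x\ge0$ and $f(x,t)=+\infty$ for $x<0$, and let $\ell(x)=-x$. At each cut we may give all of $\ell$ to the leftmost cell and $0$ to the others. The leftmost cells decrease to the empty set, so $b=0$, whose integral is not $\ell$. The correction gives $a(x,t)=-x$.

EXAMPLE 2. Theorem 2.1 above implies that $D(F^*)\subset\int_\Omega D(f^*(\cdot,t))\,d\mu(t)$ under (A). Equality is stated in [4], Theorem 2.12, but the reverse inclusion can fail. Let

$$f(x,t)=\max\{x,-1/t\}.$$

Then (A) holds, all the domains being $\mathbf R$. Since $f^*(0,t)=1/t$ is finite for every $t$, the right side contains $0$. However, $F(x)=-1-\log|x|$ for $x\le-1$, so $F^*(0)=+\infty$. The equality becomes correct if one admits only those summable selectors $\zeta$ for which $f^*(\zeta(t),t)$ is summable; this is immediate from Theorem 2.1.
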